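\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\IT}{\textsf{IT}}

\begin{document}
\title{A Short Proof that the Symmetric SDP Fails\\ in the Asymmetric Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider exact recovery in the stochastic block model with two communities of equal size and unequal density. Gaudio and Prongpaophan showed that the semidefinite program of Hajek, Wu, and Xu (sym-SDP) can fail in this model even when recovery is information-theoretically feasible. We give a self-contained proof of their theorem in about a page. The proof selects two atypical vertices from a small set before revealing the edges inside that set, and the only estimate it needs is for a single binomial probability. The parameters are explicit and strongly assortative, and they can be checked by hand. The same argument shows that sym-SDP fails near every asymmetric point of the information-theoretic threshold with positive parameters.
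\end{abstract}

\section{Introduction}

The Stochastic Block Model (SBM) \cite{HLL} is a random graph in which the probability of an edge depends on the hidden communities of its endpoints. The exact recovery problem asks for the whole hidden partition, given the graph. Its information-theoretic (IT) threshold was found by Abbe, Bandeira, and Hall \cite{ABH} and by Mossel, Neeman, and Sly \cite{MNS} for two symmetric communities, and by Abbe and Sandon \cite{AS} in general.

For two communities of equal size and equal density, Hajek, Wu, and Xu \cite{HWX} proved that a semidefinite relaxation of minimum bisection, called sym-SDP, attains the IT threshold. Gaudio and Prongpaophan \cite{GP} showed that this can break down when the densities differ. They look for two vertices whose exchange improves the planted bisection. Their proof introduces two families of tail events, two families of independent proxy events, and an event that bounds many degrees at once. Three lemmas relate these events, and the existence of suitable parameters is then read from a numerical plot. We know of no other proof, and we ask:
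\begin{center}
\emph{Is there a direct proof that can be checked entirely by hand?}
\end{center}

In this paper we give one. We keep the idea of exchanging two vertices, and simplify the argument in two ways. First, we choose the two vertices \emph{before} revealing the edges that make the candidates dependent. With high probability, none of those edges touches the chosen pair. This removes the tail events, the proxy events, the simultaneous degree bound, and the three lemmas. Second, we replace the plot with an integer example, whose verification comes down to $20>19$ and $25<28$.

\subsection{Further related work}

Exchanging two bad vertices, and searching for them in a set of size $n/\mathrm{polylog}(n)$ to gain independence, both appear in the lower bound of \cite{ABH}. That proof, like the one in \cite{GP}, bounds the internal degree of every vertex of the set.\footnote{The bound of one neighbor in \cite[Lemma 1]{GP} (June 2025 version) is too strong, and should be relaxed as in \cite{ABH}. If a set of $n/\log^3 n$ vertices is cut in half, each vertex of the first half independently has two neighbors in the second with probability of order $\log^{-4}n$, so with high probability some vertex does. Our proof needs no such bound.} We avoid this by the standard principle of deferred decisions. Another way to handle the dependence is the second moment method \cite{MNS}. Describing a vertex by its \emph{degree profile}, its numbers of neighbors in the communities, goes back to \cite{AS}. The geometry of these profiles was used to prove failure of spectral algorithms by Dhara, Gaudio, Mossel, and Sandon \cite{DGMS}, and of sym-SDP in \cite{GP}.

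Amini and Levina \cite{AL} studied the role of strong assortativity in the success of SDPs. Perry and Wein \cite[Section 4.4]{PW} gave a strongly assortative model with three communities in which algorithms robust to monotone changes miss the IT threshold. Their argument uses a monotone change that makes recovery infeasible by altering the connections to the third community.

\paragraph*{Notation} The graph has vertex set $[n]=\{1,\dots,n\}$, edge set $E$, and adjacency matrix $A$. The identity and all-ones matrices are $\mathbf I$ and $\mathbf J$, and $\langle A,Y\rangle=\sum_{u,v}A_{uv}Y_{uv}$. We write $\textsf{Bin}(N,p)$ for a binomial random variable. Logarithms are to base $e$. Limits are taken as $n\to\infty$ through even integers with the parameters fixed, and ``with high probability'' means with probability $1-o(1)$.

\paragraph*{Organization} Section \ref{section:model} defines the model and states the theorem. Section \ref{section:proof} contains the complete proof. Section \ref{section:discussion} describes other parameters for which sym-SDP fails.

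\section{Model and Main Results}\label{section:model}

Partition $[n]$ into communities $C_1$ and $C_2$ of size $n/2$, and let $\sigma^\star\in\{\pm1\}^n$ equal $1$ on $C_1$ and $-1$ on $C_2$. Fix $\alpha_1,\alpha_2,\beta>0$. In $\textsf{SBM}(n,\alpha_1,\alpha_2,\beta)$, pairs of distinct vertices are joined independently, with probability $p_k=\alpha_k\log n/n$ inside $C_k$ and $q=\beta\log n/n$ between the communities. The IT threshold of \cite{AS} is given by
\begin{equation}\label{eq:it}
\IT(\alpha_1,\alpha_2,\beta)=\sup_{t\in[0,1]}f(t),\qquad
f(t)=\frac12\left[t\alpha_1+(1-t)\alpha_2+\beta-\beta^t\alpha_2^{1-t}-\beta^{1-t}\alpha_1^t\right].
\end{equation}
Exact recovery is feasible when $\IT>1$ and infeasible when $\IT<1$. This fact gives the theorem its meaning, but the proof uses only the formula \eqref{eq:it}.

The program sym-SDP is
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
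\text{maximize} & \langle A,Y\rangle\\
\text{subject to} & Y\succeq0,\quad Y_{uu}=1\ \text{ for all } u\in[n],\quad \langle\mathbf J,Y\rangle=0.
\end{array}
\end{equation}
Its intended solution is $X^\star=\sigma^\star\sigma^{\star\top}$.

\begin{theorem}\label{thm:main}
There are parameters with $\IT(\alpha_1,\alpha_2,\beta)>1$ for which, with probability $1-o(1)$, the matrix $X^\star$ is not an optimal solution of \eqref{eq:sdp}. One may take $(\alpha_1,\alpha_2,\beta)=(100,66,64)$.
\end{theorem}

The first sentence is \cite[Theorem 1]{GP}. The example satisfies $\alpha_1>\alpha_2>\beta$, so it is both asymmetric and strongly assortative. As in \cite{GP}, the solution that beats $X^\star$ has rank one, so minimum bisection itself fails.

\section{Proof of Theorem \ref{thm:main}}\label{section:proof}

\subsection{Proof Overview}

In units of $\log n$, a typical vertex of $C_1$ has $50$ neighbors in its own community and $32$ in the other. For a vertex of $C_2$ these numbers are $33$ and $32$. Exchanging two typical vertices therefore enlarges the cut by $18+1=19$ units. If each of the four counts is off by $5$ units in the unfavorable direction, then the exchange shrinks the cut, since $20>19$. Each such deviation has probability at least $n^{-25/56+o(1)}$, and each vertex needs only two of them. Thus even a small set of candidates contains the pair we want.

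\subsection{Main Proof}

For $x,\mu>0$, let $h(x,\mu)=x\log(x/\mu)-x+\mu$. We use one standard estimate, proved in Section \ref{section:helper}.

\begin{lemma}\label{lemma:binomial}
Fix $x,\mu>0$. If $N=(1/2+o(1))n$ and $p=2\mu\log n/n$, then
\[
\mathbb P\big(\textsf{Bin}(N,p)=\lfloor x\log n\rfloor\big)=n^{-h(x,\mu)+o(1)}.
\]
Moreover, $h(x,\mu)\le (x-\mu)^2/(2\min\{x,\mu\})$.
\end{lemma}

The exponents of a degree profile $(x,y)$ in the two communities are accordingly
\[
I_1(x,y)=h(x,\alpha_1/2)+h(y,\beta/2),\qquad I_2(x,y)=h(x,\beta/2)+h(y,\alpha_2/2).
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the parameters.} Let $(\alpha_1,\alpha_2,\beta)=(100,66,64)$. Then
\[
\IT\ge f(1/2)=\frac{(\sqrt{\alpha_1}-\sqrt\beta)^2+(\sqrt{\alpha_2}-\sqrt\beta)^2}{4}>\frac{(10-8)^2}{4}=1.
\]
Put $(x_1,y_1)=(45,37)$ and $(x_2,y_2)=(37,28)$. These differ by $5$ in each coordinate from the mean profiles $(50,32)$ and $(32,33)$, and all the coordinates involved are at least $28$. By Lemma \ref{lemma:binomial}, $I_k(x_k,y_k)\le 2\cdot 25/56=25/28$ for $k=1,2$. Also $x_1-y_1=8$ and $x_2-y_2=9$. Hence
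\begin{equation}\label{eq:witness}
I_1(x_1,y_1)<1,\qquad I_2(x_2,y_2)<1,\qquad x_1-y_1<x_2-y_2.
\end{equation}
The remaining steps use only \eqref{eq:witness}.

\medskip
\emph{Step 2: the two vertices.} Fix a set $T$ containing $r=\lfloor n/\log^2n\rfloor$ vertices of each community, and reveal only the edges between $T$ and its complement. Call $u\in T\cap C_k$ a \emph{witness} if it has exactly $\lfloor x_k\log n\rfloor$ neighbors in $C_1\setminus T$ and exactly $\lfloor y_k\log n\rfloor$ neighbors in $C_2\setminus T$. All these counts involve disjoint sets of vertex pairs, so they are independent binomials, each with $n/2-r$ trials. By Lemma \ref{lemma:binomial} and \eqref{eq:witness}, the probability that $T\cap C_k$ contains no witness is at most
\[
\exp\left(-r\,n^{-I_k(x_k,y_k)+o(1)}\right)=o(1).
\]
When both communities contain a witness, let $i\in C_1$ and $j\in C_2$ be the witnesses of smallest index.

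Now reveal the edges inside $T$. They are independent of the edges used to choose $i$ and $j$. So the conditional probability that $i$ or $j$ has any neighbor in $T$ is at most $2|T|\max\{p_1,p_2,q\}=O(1/\log n)$. Thus, with high probability, $i$ and $j$ exist, are not adjacent, and have no neighbors besides those already counted.

\medskip
\emph{Step 3: the exchange.} On this event, obtain $\sigma$ from $\sigma^\star$ by exchanging the labels of $i$ and $j$. The vector $\sigma$ is balanced, so $\sigma\sigma^\top$ is feasible for \eqref{eq:sdp}. An edge $uv$ contributes $2\sigma(u)\sigma(v)$ to the objective, and the exchange reverses this contribution exactly for the edges at $i$ or $j$. Therefore
\[
\langle A,\sigma\sigma^\top\rangle-\langle A,X^\star\rangle=4\big[(y_1-x_1)+(x_2-y_2)\big]\log n+O(1),
\]
where the $O(1)$ comes from rounding. By \eqref{eq:witness}, this is positive for large $n$.
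\end{proof}

\subsection{Proof of the Helper Lemma}\label{section:helper}

\begin{proof}[Proof of Lemma \ref{lemma:binomial}]
Let $m=\lfloor x\log n\rfloor$. We have $(N-m)^m\le m!\binom Nm\le N^m$, while $(m!)^{1/m}\sim m/e$ and $Np/m\to\mu/x$. Hence
\[
\binom Nm p^m\cdot(1-p)^{N-m}=\left((1+o(1))\frac{e\mu}{x}\right)^m\cdot n^{-\mu+o(1)}=n^{-h(x,\mu)+o(1)}.
\]
The bound on $h$ is Taylor's theorem, since $h(\cdot,\mu)$ and its derivative vanish at $\mu$ and its second derivative at $s$ is $1/s$.
\end{proof}

\section{Discussion}\label{section:discussion}

The proof of Theorem \ref{thm:main} is complete. We close with two observations on the choice of parameters.

First, working with one example loses no generality in the method. Condition \eqref{eq:witness} is the witness-point condition of \cite{GP}, written in terms of $I_1$ and $I_2$. Steps 2 and 3 prove failure for any positive parameters that admit positive $x_k,y_k$ satisfying it. In \cite{GP} such parameters are located numerically. A derivative computation shows that they surround the whole asymmetric part of the threshold. It starts from the point where the two sets $\{I_k\le1\}$ touch, which is familiar from \cite{AS,DGMS,GP}; see also \cite[Remark H.16]{DW} for a related perturbation argument in another model.

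\begin{proposition}
Let $\alpha_1,\alpha_2,\beta>0$ satisfy $\alpha_1\ne\alpha_2$ and $\IT(\alpha_1,\alpha_2,\beta)=1$. For every triple in some neighborhood of $(\alpha_1,\alpha_2,\beta)$, the matrix $X^\star$ is suboptimal for \eqref{eq:sdp} with high probability. In particular, for small $\varepsilon>0$ this holds for $(1+\varepsilon)(\alpha_1,\alpha_2,\beta)$, where $\IT=1+\varepsilon$.
\end{proposition}

\begin{proof}
Since $f(0)=f(1)=0$, there is $t\in(0,1)$ with $f(t)=1$ and $f'(t)=0$. Put $x=\frac12\alpha_1^t\beta^{1-t}$ and $y=\frac12\beta^t\alpha_2^{1-t}$, so that
\[
f'(t)=\frac{\alpha_1-\alpha_2}{2}-x\log\frac{\alpha_1}{\beta}-y\log\frac{\beta}{\alpha_2}.
\]
Substitution gives $I_1(x,y)=f(t)+(1-t)f'(t)=1$ and $I_2(x,y)=f(t)-tf'(t)=1$. The derivatives of $I_1$ and $I_2$ at $(x,y)$ along the vector $(1,1)$ are
\[
\log\frac{4xy}{\alpha_1\beta}=(1-t)\log\frac{\alpha_2}{\alpha_1}
\qquad\text{and}\qquad
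\log\frac{4xy}{\alpha_2\beta}=t\log\frac{\alpha_1}{\alpha_2}.
\]
They are nonzero and have opposite signs. So $I_1(x+s,y+s)<1$ and $I_2(x-s,y-s)<1$ for a small $s$ of the appropriate sign. Both points have coordinate difference $x-y$, and slightly increasing the second coordinate of the first point gives \eqref{eq:witness}. By continuity, the same two points satisfy \eqref{eq:witness} for all nearby parameters, so Steps 2 and 3 apply. The last assertion follows because $\IT$ is homogeneous of degree one.
\end{proof}

Second, the statement of \cite[Theorem 1]{GP} does not require assortativity, and without that requirement no atypical vertices are needed. Take $(\alpha_1,\alpha_2,\beta)=(10,1,9)$, for which $\IT\ge f(1/2)>1$. The matrix $Y=(n\mathbf I-\mathbf J)/(n-1)$ is feasible and has value $-2|E|/(n-1)\ge-n$. The value $\langle A,X^\star\rangle$ has mean $\frac14(\alpha_1+\alpha_2-2\beta+o(1))\,n\log n=(-\frac74+o(1))\,n\log n$ and variance $O(n\log n)$. By Chebyshev's inequality, $Y$ beats $X^\star$ with high probability. This proves the existence statement, but only in a case where the planted bisection cuts most of the edges. We chose $\alpha_1>\alpha_2>\beta$ in Theorem \ref{thm:main} so that the failure is due to asymmetry alone.

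\end{document}
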